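\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\bf Sharp Bounds in Randomized Threshold Designs:\\ A Short Proof by Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cutoff rule can affect outcomes both by allocating treatment and by changing behavior. Imai, Nishida and Okamoto (2026) showed that, when the cutoff is randomized and mean-rank invariance and rank sufficiency hold, the sharp bounds on the behavioral effect are given by the convex and concave envelopes of a regression function. We give a short, self-contained proof under the same assumptions. One explicit model attains any given point between the bounds. Its two ranks are linked by a triangle wave, and its potential outcomes are generated by a single independent uniform variable. The argument needs no separate treatment of boundary ranks, no mixing of extremal distributions, and no result from convex analysis except Jensen's inequality. It also shows that the bounds remain sharp when potential outcomes are assumed independent of potential scores.
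\end{abstract}

\section{Introduction}\label{sec:intro}

Scholarships, loans and subsidies often go to those whose score reaches a cutoff. A regression discontinuity (RD) design measures the effect of receiving the benefit. It does not measure the effect of announcing the cutoff, which may change effort even among people who receive nothing.

\citet{INO}, henceforth INO, separate these effects in experiments that randomize between two cutoffs $l<h$. Their Proposition~1 identifies both effects when each person has the same rank under the two cutoffs, and it follows directly from continuity. Their Proposition~2 lets ranks move and gives sharp bounds on the second effect, which they call the incentive-response effect. This is the result whose proof we simplify.

The validity of the bounds is an application of Jensen's inequality. The work lies in sharpness. For each value between the bounds, one must exhibit potential scores and outcomes that produce that value, reproduce the data, and satisfy every assumption, including continuity at the cutoff.

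Three observations make this short. First, any such value is attained by a counterfactual rank $Z$ with at most two values, which can be found by looking at the lines through one point of the plane. Second, if $U$ is uniform on $(0,1)$ and independent of $Z$, then
\[
U\qquad\text{and}\qquad \operatorname{dist}\bigl(Z+2(U-u_l),\,2\mathbb Z\bigr)
\]
are both uniform. The second variable is continuous in $U$ and equals $Z$ when $U$ is the cutoff rank $u_l$. Third, the potential outcomes can be taken independent of both ranks. The assumptions on their conditional means then become statements about unconditional means.

\paragraph{Plan of the Article.}
Section~\ref{sec:example} illustrates the construction. Section~\ref{sec:design} states the model and both propositions, and derives the bounds. Section~\ref{sec:compare} compares the two proofs of sharpness, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:proofs} contains the proofs. Appendix~\ref{app:null} is an optional note on conditioning at the cutoff.

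\paragraph{Related Literature.}
The framework and both propositions are due to INO, and theirs is the only earlier proof of Proposition~\ref{prop:bounds} that we know. We keep their Jensen argument. We also keep their plan of choosing a rank distribution at the cutoff, embedding it by a random measure-preserving map, and attaching outcomes. Our contribution is a simpler way to carry out each of these three steps. The RD part of Proposition~\ref{prop:point} goes back to \citet{HTV}. \citet{Liao} studies scores that respond to the policy in a different, two-period design.

Our tools have classical precedents. Bounding an integral under a moment constraint by envelopes is the geometric method of \citet{Kemperman}, familiar in economics from \citet{KG}. That a point in the convex hull of a compact connected planar set lies on a chord is a theorem of \citet{Fenchel}; see also \citet{HR}. Our first step adapts the classical argument for it, which compares a set of directions with its negative.

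A shift followed by a tent map is used in numerical integration \citep{Hickernell}, and maps that preserve uniformity are a known source of copulas \citep[e.g.,][]{HP}. Writing an outcome as its conditional quantile at an independent uniform variable is standard \citep[e.g.,][]{Matzkin}. The proofs below do not rely on results from these papers or from INO.

\section{Motivating Example}\label{sec:example}

Suppose that nobody is treated under the high cutoff, and that the mean outcome at rank $r$ in that arm is $r^2$. Let the low cutoff be at the median. Consider the people who sit exactly at the low cutoff, and let $Z$ be the rank they would have in the other arm. The assumptions below say that $\E[Z]=1/2$ and that their counterfactual mean outcome is $\E[Z^2]$. This mean therefore lies in $[1/4,1/2]$.

To reach $1/2$, the rank $Z$ must be $0$ or $1$ with equal probability. We then need uniform ranks $(R^l,R^h)$ for which the law of $R^h$ given $R^l=v$ tends to that of $Z$ as $v\to1/2$. Shifting $R^l$ modulo one preserves uniformity, but a shift that sends $1/2$ to an endpoint jumps exactly at $1/2$. Reflecting at the endpoints removes the jump. The formula in the introduction gives
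\[
R^h=|2R^l-1|\quad\text{if }Z=0,\qquad R^h=1-|2R^l-1|\quad\text{if }Z=1.
\]
Both maps are continuous and preserve uniformity. The same formula works for every cutoff rank and every $Z$.

\section{Randomized Threshold Designs}\label{sec:design}

\subsection{Setup}

We use the model of INO, with their numbering of assumptions and without the individual subscript. The cutoff $C$ takes the values $l<h\le\infty$, each with positive probability. Under cutoff $c$, the score is $X(c)\in\mathcal X$ and the treatment is $D(c)=\mathbf 1\{X(c)\ge c\}$. The potential outcomes are $Y(c,x,d)$, for $c\in\{l,h\}$, $x\in\mathcal X$ and $d\in\{0,1\}$. We write
\[
W_{c,d}=Y(c,X(c),d)
\]
and take these to be integrable random variables. The data are $C$, $X=X(C)$, $D=D(C)$ and $Y=W_{C,D}$.

\begin{assumption}\label{a:random}
$C$ is independent of the collection of all potential scores and potential outcomes.
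\end{assumption}

\begin{assumption}\label{a:cont}
For all $c$ and $d$:
\begin{description}
\item[(i)] The regression $\mu_{c,d}(x)=\E[Y(c,x,d)\mid X(c)=x]=\E[W_{c,d}\mid X(c)=x]$ is continuous on $\mathcal X$.
\item[(ii)] $\mathcal X$ is a compact interval, and $X(c)$ has a density that is continuous and positive on its interior.
\end{description}
\end{assumption}

\begin{assumption}\label{a:order}
$\Prob[D(l)=1]>\Prob[D(h)=1]$.
\end{assumption}

The distribution function $F_c$ of $X(c)$ maps $\mathcal X$ homeomorphically onto $[0,1]$. Let $Q_c$ be its inverse, and put
\[
R^c=F_c(X(c)),\qquad u_c=F_c(c),\qquad m_{c,d}=\mu_{c,d}\circ Q_c .
\]
The ranks $R^c$ are uniform, the functions $m_{c,d}$ are continuous on $[0,1]$, and Assumption~\ref{a:order} says that $u_l<u_h$.

By Assumption~\ref{a:random}, $F_c$ is also the distribution function of the observed score in arm $c$. The observable regression $\rho_c(v)=\E[Y\mid F_c(X)=v,\,C=c]$ has the version
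\begin{equation}\label{eq:rho}
\rho_c(v)=m_{c,0}(v)\quad(v<u_c),\qquad \rho_c(v)=m_{c,1}(v)\quad(v>u_c).
\end{equation}
We use this version, and denote its one-sided limits by $\rho_c(v-)$ and $\rho_c(v+)$.

\subsection{Target Parameters}

The treatment-assignment effect and the incentive-response effect are, respectively,
\[
\tau_c(x)=\mu_{c,1}(x)-\mu_{c,0}(x),\qquad
\theta_{c,d}(x)=\E[W_{l,d}-W_{h,d}\mid X(c)=x].
\]
If $0<u_l<1$, then \eqref{eq:rho} gives
\begin{equation}\label{eq:theta}
\theta_{l,0}(l)=\rho_l(u_l-)-\eta,\qquad\text{where }\eta=\E[W_{h,0}\mid R^l=u_l].
\end{equation}
The first term is determined by the data, so only $\eta$ is in question.

\subsection{Point Identification under Rank Invariance}

\begin{assumption}\label{a:rank}
There is a uniform variable $U$ with $X(l)=Q_l(U)$ and $X(h)=Q_h(U)$.
\end{assumption}

\begin{prop}[INO, Proposition 1]\label{prop:point}
Under Assumptions \ref{a:random}--\ref{a:cont},
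\[
\tau_c(c)=\rho_c(u_c+)-\rho_c(u_c-)\qquad\text{if }0<u_c<1.
\]
If Assumptions \ref{a:order}--\ref{a:rank} also hold, then
\begin{align*}
\theta_{l,0}(l)&=\rho_l(u_l-)-\rho_h(u_l)&&\text{if }u_l>0,\\
\theta_{h,1}(h)&=\rho_l(u_h)-\rho_h(u_h+)&&\text{if }u_h<1.
\end{align*}
In each case, the parameter is in general unidentified when the stated condition on $u_c$, $u_l$ or $u_h$ fails.
\end{prop}

\subsection{Relaxing Rank Invariance}\label{subsec:relax}

Let $G(v,\cdot)$ be the conditional distribution of $R^h$ given $R^l=v$, and write
\[
M(v,r)=\E[W_{h,0}\mid R^l=v,\,R^h=r],\qquad m_h=m_{h,0}.
\]
The next assumption selects versions of $G$ and $M$. As in INO, expectations given $R^l=u_l$ are computed from these versions by iteration:
\begin{equation}\label{eq:eta}
\eta=\int M(u_l,r)\,G(u_l,dr).
\end{equation}

\begin{assumption}\label{a:local}\quad
\begin{description}
\item[(i)] The restriction of $M$ to the support of $(R^l,R^h)$ is continuous at each point of that support with first coordinate $u_l$.
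\item[(ii)] $G(v,\cdot)$ converges weakly to $G(u_l,\cdot)$ as $v\to u_l$.
\end{description}
\end{assumption}

\subsubsection{Mean-Rank Invariance and Rank Sufficiency}

The two parts of the following assumption replace Assumption~\ref{a:rank}.

\begin{assumption}\label{a:mean}\quad
\begin{description}
\item[(i)] $\int r\,G(u_l,dr)=u_l$.
\item[(ii)] $M(u_l,r)=m_h(r)$ for $G(u_l,\cdot)$-almost every $r$.
\end{description}
\end{assumption}

\subsubsection{Partial Identification}

\begin{assumption}\label{a:support}
The support of $G(u_l,\cdot)$ lies in a known closed interval $\bar{\mathcal S}\subseteq[0,1]$ on which $m_h$ is identified.
\end{assumption}

It will not matter whether $m_h$ is identified directly or by extrapolation, since our construction changes neither this function nor the distribution of the data.

By Assumption~\ref{a:mean}(i), $u_l\in\bar{\mathcal S}$. The values at $u_l$ of the convex and concave envelopes of $m_h$ are
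\begin{align*}
\underline m&=\sup\{g(u_l): g\text{ convex and }g\le m_h\text{ on }\bar{\mathcal S}\},\\
\overline m&=\inf\{g(u_l): g\text{ concave and }g\ge m_h\text{ on }\bar{\mathcal S}\}.
\end{align*}
For convex $g\le m_h$, equation \eqref{eq:eta}, Assumption~\ref{a:mean} and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\eta=\int m_h(r)\,G(u_l,dr)\ \ge\ \int g(r)\,G(u_l,dr)\ \ge\ g(u_l).
\end{equation}
The inequalities are reversed for concave $g\ge m_h$. Hence $\underline m\le\eta\le\overline m$.

The sharp identified set for a parameter consists of its values in all models that satisfy the assumptions and generate the distribution of the data.

\begin{prop}[INO, Proposition 2]\label{prop:bounds}
Let Assumptions \ref{a:random}--\ref{a:order} and \ref{a:local}--\ref{a:support} hold, and let $u_l>0$. The sharp identified set for $\theta_{l,0}(l)$ is
\[
\bigl[\,\rho_l(u_l-)-\overline m,\ \ \rho_l(u_l-)-\underline m\,\bigr].
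\]
\end{prop}

\begin{remark}\label{rem:indep}
In the models built in the proof, the family of potential outcomes is independent of $(X(l),X(h))$. Adding this independence to the assumptions therefore does not narrow the set. Nor does requiring $G(v,\cdot)$ to be weakly continuous, with at most two support points, at every $v$.
\end{remark}

\begin{remark}
Step 1 of the proof and Jensen's inequality show that $[\underline m,\overline m]$ is exactly the set of heights at $u_l$ of chords of $m_h$ over $\bar{\mathcal S}$, degenerate chords included. This recovers the formula that INO use to compute the bounds.
\end{remark}

\section{Comparison with the Original Proof}\label{sec:compare}

The two proofs of sharpness differ as follows.

\begin{center}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{p{0.17\textwidth}p{0.45\textwidth}p{0.27\textwidth}}
\hline\hline
Task & INO & This article\\\hline
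Choose $G(u_l,\cdot)$ &
Invoke \citet[Corollary 17.1.5]{Rockafellar}, extract two extremal distributions, and mix them into one with up to four atoms. &
Find one chord through the target point directly.\\
Couple the ranks &
Build a map for each atom, with separate constructions for an interior atom, an atom at $0$, and an atom at $1$. &
Use one continuous formula.\\
Define outcomes &
Draw two pairs of outcomes in turn, conditionally on the ranks, and extend them to other scores by an additive correction. &
Evaluate conditional quantiles at one independent uniform variable.\\\hline
\end{tabular}
\end{center}

The last change also shortens the verification. Because outcomes are independent of ranks, the single identity \eqref{eq:mean} below yields Assumptions \ref{a:cont}(i), \ref{a:local}(i) and \ref{a:mean}(ii). The original construction also preserves the joint law of $W_{c,0}$ and $W_{c,1}$. We dispense with this, since neither the data nor the assumptions involve that law.

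\section{Conclusion}\label{sec:concl}

Each point between the bounds of INO corresponds to a chord of the regression function, and a reflected shift turns that chord into a complete model. The construction accepts any distribution on $[0,1]$ as the law of the counterfactual rank at the cutoff. It can therefore be reused when mean-rank invariance is replaced by another restriction on that law.

\begin{thebibliography}{99}

\bibitem[Fenchel(1929)]{Fenchel}
Fenchel, W. (1929). \"Uber Kr\"ummung und Windung geschlossener Raumkurven. \emph{Mathematische Annalen}, 101, 238--252.

\bibitem[Hahn et~al.(2001)]{HTV}
Hahn, J., Todd, P., and van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. \emph{Econometrica}, 69, 201--209.

\bibitem[Hanner and R{\aa}dstr\"om(1951)]{HR}
Hanner, O. and R{\aa}dstr\"om, H. (1951). A generalization of a theorem of Fenchel. \emph{Proceedings of the American Mathematical Society}, 2, 589--593.

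\bibitem[Hickernell(2002)]{Hickernell}
Hickernell, F.~J. (2002). Obtaining $O(N^{-2+\epsilon})$ convergence for lattice quadrature rules. In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2000}, 274--289. Springer.

\bibitem[Hofert and Pang(2025)]{HP}
Hofert, M. and Pang, Z. (2025). W-transforms: Uniformity-preserving transformations and induced dependence structures. arXiv:2509.26280.

\bibitem[Imai et~al.(2026)]{INO}
Imai, S., Nishida, K., and Okamoto, Y. (2026). Evaluating threshold policies in randomized threshold designs: A cautionary tale for regression discontinuity designs. arXiv:2610.02938.

\bibitem[Kamenica and Gentzkow(2011)]{KG}
Kamenica, E. and Gentzkow, M. (2011). Bayesian persuasion. \emph{American Economic Review}, 101, 2590--2615.

\bibitem[Kemperman(1968)]{Kemperman}
Kemperman, J.~H.~B. (1968). The general moment problem, a geometric approach. \emph{Annals of Mathematical Statistics}, 39, 93--122.

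\bibitem[Liao(2025)]{Liao}
Liao, M. (2025). Treatment effects in the regression discontinuity model with counterfactual cutoff and distorted running variables. arXiv:2511.22886.

\bibitem[Matzkin(2003)]{Matzkin}
Matzkin, R.~L. (2003). Nonparametric estimation of nonadditive random functions. \emph{Econometrica}, 71, 1339--1375.

\bibitem[Rockafellar(1970)]{Rockafellar}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[\bf Proof of Proposition \ref{prop:point}]
By definition, $\tau_c(c)=m_{c,1}(u_c)-m_{c,0}(u_c)$. Under Assumption~\ref{a:rank}, $R^l=R^h$, so $\theta_{c,d}(c)=m_{l,d}(u_c)-m_{h,d}(u_c)$. The three formulas follow from \eqref{eq:rho} and continuity, using $u_l<u_h$ for the last two.

If $u_c=0$, adding a constant to $Y(c,\cdot,0)$ preserves the assumptions and the distribution of the data. It changes $\tau_c(c)$, and also $\theta_{l,0}(l)$ when $c=l$. If $u_c=1$, adding a constant to $Y(c,\cdot,1)$ likewise changes $\tau_c(c)$, and also $\theta_{h,1}(h)$ when $c=h$.
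\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:bounds}]
Section~\ref{subsec:relax} showed that $\eta\in[\underline m,\overline m]$. By \eqref{eq:theta}, it remains to fix $y\in[\underline m,\overline m]$ and construct a model, marked by stars, that satisfies the assumptions, generates the same data, and has $\eta^*=y$. Unstarred symbols refer to the given model.

\medskip\noindent\emph{Step 1: A chord.}
We find a random variable $Z$, taking at most two values in $\bar{\mathcal S}$, such that
\begin{equation}\label{eq:Z}
\E[Z]=u_l,\qquad \E[m_h(Z)]=y.
\end{equation}
Let $p=(u_l,y)$, and let $\Gamma$ be the graph of $m_h$ over $\bar{\mathcal S}$, a compact set. If $p\in\Gamma$, take $Z=u_l$. Suppose that $p\notin\Gamma$.

Every line through $p$ meets $\Gamma$. The vertical line does because $u_l\in\bar{\mathcal S}$. Any other line is the graph of an affine $g$ with $g(u_l)=y$. If the continuous function $m_h-g$ had no zero on the compact interval $\bar{\mathcal S}$, then $g+\varepsilon\le m_h$ or $g-\varepsilon\ge m_h$ would hold throughout $\bar{\mathcal S}$ for some $\varepsilon>0$. This would give $\underline m>y$ or $\overline m<y$, a contradiction.

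The compact sets $A=\{(\gamma-p)/\|\gamma-p\|:\gamma\in\Gamma\}$ and $-A$ therefore cover the unit circle. Since the circle is connected, they intersect. Thus two points of $\Gamma$ lie in opposite directions from $p$, and $p$ is a convex combination of them. Letting $Z$ take their first coordinates, with the weights of this combination as probabilities, gives \eqref{eq:Z}.

\medskip\noindent\emph{Step 2: The model.}
Let $q_{c,d}(x,t)$, $0<t<1$, be the conditional $t$-quantile of $W_{c,d}$ given $X(c)=x$, a Borel function of $(x,t)$. The identity
\begin{equation}\label{eq:mean}
\int_0^1 q_{c,d}(x,t)\,dt=\mu_{c,d}(x)
\end{equation}
holds for $x$ outside a Borel set of $X(c)$-probability zero. On that set, redefine $q_{c,d}(x,t)=\mu_{c,d}(x)$. Then $q_{c,d}$ is still a conditional quantile function, and \eqref{eq:mean} holds for every $x$.

Let $w(s)=\operatorname{dist}(s,2\mathbb Z)$. This triangle wave is continuous, has period $2$, and equals $|s|$ on $[-1,1]$. Take $U$ and $V$ uniform on $(0,1)$ and $C^*$ distributed as $C$, with $U,V,Z,C^*$ mutually independent. Define
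\begin{equation}\label{eq:model}
\begin{aligned}
R^{*l}&=U, &\qquad R^{*h}&=w\bigl(Z+2(U-u_l)\bigr),\\
X^*(c)&=Q_c(R^{*c}), & Y^*(c,x,d)&=q_{c,d}(x,V).
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 3: Verification.}
Given $Z$, the argument of $w$ is uniform on an interval of length $2$, a full period. So $R^{*h}$ has the law of the absolute value of a uniform variable on $[-1,1]$, which is uniform on $[0,1]$. Hence $X^*(c)$ has distribution function $F_c$ and rank $R^{*c}$ for both $c$. This gives Assumptions \ref{a:cont}(ii) and \ref{a:order}. Assumption~\ref{a:random} holds by the choice of $C^*$.

Since $V$ is independent of the scores, $W^*_{c,d}=q_{c,d}(X^*(c),V)$ satisfies
\[
(X^*(c),W^*_{c,d})\overset{\mathrm{law}}{=}(X(c),W_{c,d})\qquad\text{for all }c,d.
\]
The distribution of the data is unchanged, because it is determined by these four laws and that of $C$: for Borel $B\subseteq\mathbb R^2$,
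\[
\Prob[C=c,\,D=d,\,(X,Y)\in B]=\Prob[C=c]\;\Prob[D(c)=d,\,(X(c),W_{c,d})\in B],
\]
and $D(c)$ is a function of $X(c)$.

The same independence and \eqref{eq:mean} give
\[
\mu^*_{c,d}(x)=\mu_{c,d}(x),\qquad M^*(v,r)=\mu_{h,0}(Q_h(r))=m_h(r)
\]
for all $x$, $v$ and $r$. So $m_h$ is unchanged, and Assumptions \ref{a:cont}(i), \ref{a:local}(i) and \ref{a:mean}(ii) hold.

Finally, $G^*(v,\cdot)$ is the law of $w(Z+2(v-u_l))$. It is weakly continuous in $v$ because $w$ is continuous, which is Assumption~\ref{a:local}(ii). At $v=u_l$ it is the law of $w(Z)=Z$, so Step 1 gives Assumptions \ref{a:mean}(i) and \ref{a:support}. By \eqref{eq:eta} and \eqref{eq:Z}, $\eta^*=\E[m_h(Z)]=y$.
\end{proof}

\section{Conditioning at the Cutoff}\label{app:null}

The proofs above do not use this appendix. Like INO, we took \eqref{eq:eta} as the value of a conditional mean on a null event. Here we check that this value is also the limit of $\E[W_{h,0}\mid R^l=v]$ as $v\to u_l$ outside a null set. Proposition~\ref{prop:bounds} therefore holds equally if $\eta$ is defined as that limit.

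Let $K$ be the support of $(R^l,R^h)$, with sections $K_v=\{r:(v,r)\in K\}$. These are compact, and they are nonempty because $R^l$ is uniform. Let $v\to u_l$ within the set of full measure on which $G(v,K_v)=1$. Suppose that a function $f$ on $K$ vanishes and is continuous at each point of $\{u_l\}\times K_{u_l}$. Compactness of $K$ then gives $\sup_{r\in K_v}|f(v,r)|\to0$.

Taking $f(v,r)=\operatorname{dist}(r,K_{u_l})$ and using Assumption~\ref{a:local}(ii) shows that $G(u_l,K_{u_l})=1$. By Assumption~\ref{a:local}(i), $M(u_l,\cdot)$ is continuous on $K_{u_l}$, so it extends to a continuous function $\phi$ on $[0,1]$. Taking $f(v,r)=M(v,r)-\phi(r)$ gives
\[
\int M(v,r)\,G(v,dr)=\int\phi(r)\,G(v,dr)+o(1)\ \longrightarrow\ \int\phi(r)\,G(u_l,dr)=\eta .
\]
The left-hand side equals $\E[W_{h,0}\mid R^l=v]$ for almost every $v$, which proves the claim.

\end{document}
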